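# MAP Relaxations with Low-Arity Factors of Large Domain in Õ(√d) Rounds of Greedy Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the LP relaxation of MAP inference when each factor is accessible only through a greedy oracle, which returns its best configuration under given messages. Let $d$ be the total dimension of the messages and $\mathcal F$ the set of factors. We give a randomized algorithm that returns feasible, $\epsilon$-optimal pseudo-marginals with $\tilde O(d)$ nonzero entries. It makes $\tilde O(d+|\mathcal F|\sqrt d)$ oracle calls in $\tilde O(\sqrt d)$ parallel rounds. The notation hides a fixed polynomial in the factor arity and in $\log(d\Theta/\epsilon)$, where $\Theta$ bounds the potentials. No Hoffman constant or other condition number appears.

We also show that $\Omega(d)$ nonzero entries and $\Omega(d)$ calls are necessary at inverse-polynomial accuracy. Up to the hidden factor, the active set is therefore optimal, and so is the number of calls in the large-domain regime $|\mathcal F|\le\sqrt d$. Cutting-plane methods reach this number of calls with about $d$ rounds. Our result is in the real-arithmetic model, and the hidden polynomial has a very large degree.

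## 1 Introduction

A factor on $r$ variables with $k$ labels each has $k^r$ configurations, but it exchanges only $rk$ numbers with the rest of the model. When $k$ is large, one would like the cost of inference to follow the size of the messages rather than the size of the tables.

The Greedy Direction Method of Multiplier (GDMM) of Huang et al. [1] pursues this goal. It keeps an active set of configurations, enlarges it through a maximization oracle, and then updates the multipliers. In their experiments, factors with up to a million configurations have on average fewer than thirteen active ones. Their linear rate, however, depends on a pyramidal width and on error-bound constants that are not quantified. (Gidel et al. [2] identify and repair a gap in the use of one of these error bounds.) Three questions are thus left open: how large the active sets must be, how many oracle calls are needed, and how many of these calls must wait for one another.

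We give one algorithm that addresses all three, with the bounds stated in the abstract. It keeps the pattern of GDMM, a greedy step followed by a multiplier step, with two changes. The multiplier step uses a metric defined by the active set. The oracle is called in parallel at messages that are randomly perturbed in the same metric. The perturbed calls reveal the configurations that are about to matter, at a rate of up to $\tilde O(\sqrt d)$ per round.

**Related work.** Cutting-plane methods [3, 4] solve the dual to high accuracy with $\tilde O(d)$ sequential queries, each of which calls every factor. Dong et al. [5] reduce this to $\tilde O(d)$ calls to individual factors, again sequentially. Blikstad et al. [6] ask, in the context of matching, whether finding more violated constraints per iteration can reduce the number of cutting-plane iterations. Randomized smoothing gives parallel oracle methods [7, 8], but their depth is polynomial in $1/\epsilon$.

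The interior point method of Lee and Sidford [9] takes $\tilde O(\sqrt d)$ iterations, but each one reads every column of the LP. This is also true of its small-space descendants [10, 11]. We know of no published high-accuracy method that combines $\tilde O(\sqrt d)$ rounds with a near-linear number of maximization queries.

Several ingredients of our method are borrowed:

- The metric is Dikin's affine scaling metric [12].
- Adding weakened cuts and controlling their leverage scores follows Vaidya [3].
- Randomized steps controlled by a soft-maximum potential appear in the stochastic central path method [13].
- Random unary perturbations are the basis of Perturb-and-MAP [14]. Our proof that they make near-ties unlikely adapts the shifting argument of Kalai and Vempala [15].

The new step is an inequality (Lemma 7) showing that the perturbed oracle answers are enough to keep the iterate centered with respect to *all* columns, including those that are never returned.

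## 2 Problem Formulation

**MAP relaxation.** Each variable $i\in\mathcal V$ has a label set $\mathcal Y_i$ and belongs to at least one factor. A factor $f\in\mathcal F$ has domain $\mathcal Y_f=\prod_{i\in f}\mathcal Y_i$. The relaxation is

$$\max_{z}\ \sum_{i}\theta_i^Tz_i+\sum_f\theta_f^Tz_f\qquad\text{s.t.}\quad M_{if}z_f=z_i\quad(i\in f), \tag{1}$$

where every $z_i$ and $z_f$ is a probability vector and $M_{if}$ is marginalization. There are $d=\sum_f\sum_{i\in f}|\mathcal Y_i|$ constraints. Their multipliers are the messages.

The unary potentials are explicit. Given arbitrary real tables $u_l$, one *oracle call* to $f$ returns

$$y\in\arg\max_{y\in\mathcal Y_f}\ \theta_f(y)+\sum_l u_l(y_l) \tag{2}$$

together with $\theta_f(y)$. A *round* is a set of calls chosen before any of them is answered.

**Factored programs.** We solve a more general problem. There are $N$ blocks. Block $f$ is a nonempty set $\mathcal Y_f$ of label tuples of length $r_f\le r$, with at most $k$ labels per position and with an oracle (2). A *column* $\alpha=(f,y)$ has a value $\theta_\alpha=\theta_f(y)$ and a vector
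$$a_\alpha=\sum_l a_{f,l}(y_l)\in\mathbb R^d,$$
whose summands are given explicitly. We assume that $|\theta_\alpha|\le R$ and $\|a_\alpha\|_1\le R$ for a known $R\ge1$. The primal and dual problems are

$$\max_{x\ge0,\ \sum_\alpha x_\alpha=1} P(x):=\theta^Tx-\Big\|\sum_\alpha x_\alpha a_\alpha\Big\|_1,\qquad \min_{\|\mu\|_\infty\le1}F(\mu):=\max_\alpha\,(\theta_\alpha-a_\alpha^T\mu). \tag{3}$$

Every feasible pair satisfies $P(x)\le F(\mu)$.

To put (3) in standard form, let $D=d+1$, $\lambda=(\mu,\lambda_0)$, $c=(0,\dots,0,1)$ and $b_\alpha=(a_\alpha,1)$. Add one explicit block of arity one, the *box block*. Its $2d$ columns have value $-1$, and their vectors $b_\alpha$ are the signed unit vectors of the first $d$ coordinates. The slack of a column is $s_\alpha=b_\alpha^T\lambda-\theta_\alpha$.

Suppose that $x\ge0$, $\sum_\alpha x_\alpha b_\alpha=c$ and all slacks are nonnegative. Let $P$ ignore the box entries of $x$. Then $F(\mu)\le\lambda_0$ and $P(x)\ge\sum_\alpha x_\alpha\theta_\alpha$, so

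$$F(\mu)-P(x)\le\sum_\alpha x_\alpha s_\alpha. \tag{4}$$

## 3 Algorithm

Fix $\epsilon\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set

$$L=\lceil C_0\,r\log(2dkNR/\epsilon)\rceil,\qquad K=L^{40},$$
$$\tau=K^{-11},\qquad \ell_0=K^{-20},\qquad \bar W=K^{40}D,\qquad \eta=K^{-28}/\sqrt D .$$

By the choice of $C_0$, each fixed polynomial in $L,d,N,R,k^r,1/\epsilon$ that occurs below is at most $e^{L/100}$. Unmarked norms are Euclidean or spectral.

**Active set.** The state consists of a scalar $t>0$, a vector $\lambda$, and a list of *atoms*. Atom $j$ has a column, a scale $w_j>0$ and a real multiplicity $m_j\ge1$. We write $b_j$ and $s_j$ for the vector and slack of its column. Several atoms may share a column. We maintain

$$\sum_jm_jw_jb_j=tc,\qquad w_js_j\le1\ \text{ for all atoms},\qquad s_\alpha>0\ \text{ for all columns}. \tag{5}$$

The primal solution $x$ puts mass $m_jw_j/t$ on the column of atom $j$. By (4), the duality gap is at most $W/t$, where $W=\sum_jm_j$. Define

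$$H=\sum_jm_jw_j^2b_jb_j^T,\qquad e_j=w_jH^{-1/2}b_j,\qquad \ell_j=\|e_j\|^2 .$$

Then $\sum_jm_je_je_j^T=I$ and $\sum_jm_j\ell_j=D$. For vectors indexed by atoms, let $\langle\phi,\psi\rangle_*=\sum_jm_j\ell_j\phi_j\psi_j$, with norm $\|\cdot\|_*$.

**Perturbed greedy step.** A *probe* of block $f$ draws $\gamma\sim\mathcal N(0,I_D)$ and sets $g=K^3H^{-1/2}\gamma$. For each level $\sigma\in\{2^{-L},2^{-L+1},\dots,2^L\}$ it also draws independent standard Laplace variables: one variable $\zeta_\sigma$, and one variable $\zeta_{\sigma,l}(a)$ for each position $l$ and label $a$.

A *candidate* is a pair $\iota=(y,\sigma)$. With $\alpha=(f,y)$, define

$$\xi_\iota=\zeta_\sigma+\sum_l\zeta_{\sigma,l}(y_l),\qquad \rho_\iota=\frac{b_\alpha^Tg+\sigma\xi_\iota}{s_\alpha+\sigma},\qquad X_\iota=\rho_\iota+5L^3\log_2\sigma . \tag{6}$$

We add a *null* candidate with the constant score $X=L^5$. Let $U$ be the largest score, and mark the winner by the subscript $*$. If $L^5<U\le L^7$, the probe returns an atom of multiplicity one on the winning column, with scale

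$$w=\frac{2K^{-8}\,U\rho_*}{s_*+\sigma_*}. \tag{7}$$

Otherwise it returns nothing. The *potential* of the block is $\Phi_f=\mathbb E\,U^2$. It is large when some column of $f$ has a small slack relative to the metric $H$.

A *sample* chooses one of the $N+1$ blocks with probability $\pi_f\propto\Phi_f^{L-1}$ and probes it. Let $e=wH^{-1/2}b_*$ if an atom is returned, and $e=0$ otherwise. Put

$$\bar e=\mathbb E\,e,\qquad C=\mathbb E\,ee^T,\qquad G^2=K^8\|\bar e\|^2+\|C\|_F^2/\tau^2,\qquad G_0=\tau/\sqrt D . \tag{8}$$

A batch size $h$ is *admissible* if $h\le1/G_0$ and $hG\le1$, and if $hG\ge1/3$ whenever $G\ge G_0$.

**Algorithm 1.**

*Initialization.* Obtain any original column $(a_0,1)$ by one oracle call. Set $\lambda=(0,3R)$ and $t=K^{20}/(4R)$. Create an atom of scale $1/(4R)$ on that column. For each coordinate $l\le d$, create atoms of scales $\frac12-\frac{a_{0,l}}{8R}$ and $\frac12+\frac{a_{0,l}}{8R}$ on the positive and negative box columns, respectively. All these atoms have multiplicity $K^{20}$.

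*While $t<\bar W/\epsilon$:*

1. Find an admissible $h$ and draw $h$ fresh samples.
2. Set $t^+=(1+\eta)t$ and $\lambda^+=\lambda+H^{-1}\big(\sum_{\text{new}}wb-\eta tc\big)$.
3. For each old atom, let $u_j=w_jb_j^T(\lambda^+-\lambda)$ and $q_j=(\ell_j/\ell_0)^{L-1}\mathbf 1\{\ell_j\ge\ell_0\}$. Let $\omega=30K^{-14}q/\|q\|_*$, or $\omega=0$ if $q=0$. Set
$$m_j^+=(1+\omega_j)m_j,\qquad w_j^+=\frac{1-u_j}{1+\omega_j}\,w_j .$$
4. Append the new atoms.

*Return* $x$ and $\mu$. The algorithm aborts if a step is undefined or if $h>1/G_0$.

The factor $1+\omega_j$ splits atoms of high leverage into lighter ones. It does not change $x$.

## 4 Convergence Analysis

From here on, $\tilde O$ hides a factor $L^{O(1)}$ with an absolute exponent. We assume exact real arithmetic and exact Gaussian and Laplace sampling.

**Theorem 1.** *For every factored program (3), Algorithm 1 can be implemented with $\tilde O(d+N\sqrt d)$ oracle calls in $\tilde O(\sqrt d)$ rounds. With probability at least $0.99$, it returns a feasible pair with $F(\mu)-P(x)\le\epsilon$ in which $x$ has $\tilde O(d)$ nonzero entries. The remaining work is polynomial in $d,N,k,r$ and $\log(R/\epsilon)$.*

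**Theorem 2.** *Consider (1) with factors of arity at most $r$ and potentials in $[0,\Theta]$, where $\Theta\ge1$. With probability at least $0.99$, one can compute an exactly feasible $z$ with $\tilde O(d)$ nonzero entries, and messages whose dual value exceeds the value of $z$ by at most $\epsilon$. This takes $\tilde O(d+|\mathcal F|\sqrt d)$ oracle calls in $\tilde O(\sqrt d)$ rounds. Here $L=O(r\log(2d\Theta/\epsilon))$.*

These are complexity statements. The exponents of $L$ are very large, and each iteration solves dense linear systems. The proof uses the freedom in (2) to perturb each label separately, so it does not cover an arbitrary separation oracle.

## 5 Proof Roadmap

The parameter $t$ grows by a fixed factor in each iteration. It therefore suffices to preserve (5) and the bound $W\le\bar W$. We do this with a primal potential, which watches the atoms, and a dual potential, which watches all columns:

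$$\Upsilon=\sum_jm_j(\ell_j/\ell_0)^L,\qquad \Psi=\sum_f\big(\Phi_f/(2L^{10})\big)^L .$$

Call a state *good* if it satisfies (5) and
$$\frac1{4R}\le t\le\frac{2\bar W}{\epsilon},\qquad W\le\bar W,\qquad \Upsilon+\Psi\le e^L .$$
In a good state, $\ell_j\le3\ell_0$ and $\Phi_f\le6L^{10}$. **Lemmas 1–7 all assume that the current state is good.**

For a candidate $\iota=(y,\sigma)$ write
$$v_\iota=\frac{K^3H^{-1/2}b_\alpha}{s_\alpha+\sigma},\qquad \kappa_\iota=\frac{\sigma}{s_\alpha+\sigma},\qquad\text{so that}\qquad \rho_\iota=v_\iota^T\gamma+\kappa_\iota\xi_\iota .$$
For the null candidate set $v=0$ and $\rho=0$.

The first two lemmas describe a single probe.

**Lemma 1 (Scales).** *Every column has $2^{-L}\le s_\alpha\le2^L$, and every candidate has $\|v_\iota\|\le8L^5$. A returned atom satisfies*
$$e=2\tau U\rho_*v_*,\qquad 1\le2U\rho_*\le4L^{14},\qquad \|e\|\le K\tau/2,\qquad ws_*\le1/2 .$$

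**Lemma 2 (Smoothing).** *Fix a block.*

*(a) The probability that a non-null candidate wins by a margin of at most $e^{-L}$ is at most $4L^5e^{-L}$.*

*(b) Let $\varepsilon_\iota$ be functions of $(\gamma,\zeta)$ with $\mathbb E\,\varepsilon_\iota^4\le1$, and let $\beta_\iota\le L^{-8}$ be constants. Both vanish for the null candidate. Suppose that, outside an event of probability at most $e^{-L^2/3}$, we have $|\varepsilon_\iota|\le\beta_\iota$ for all $\iota$. Put $U'=\max_\iota(X_\iota+\varepsilon_\iota)$ and $\Xi=\mathbb E\,U'^2-\Phi_f$. Then $|\Xi|\le1$ and*
$$\Xi+\Xi^2\le2\,\mathbb E[U\varepsilon_*]+L^{22}\,\mathbb E\,\beta_*^2+e^{-L^2/7}. \tag{9}$$

The second-order term in (9) involves only the *winning* candidate. Columns that are rarely returned therefore cause little error.

The next two lemmas implement Step 1.

**Lemma 3 (Oracle Simulation).** *A batch of $n$ independent samples can be simulated, to total variation distance $(n+1)e^{-L/2}$, with $\tilde O(N+n)$ calls in $O(L)$ rounds.*

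**Lemma 4 (Batch Size).** *From one batch of $\tilde O(\sqrt D)$ samples one can compute an $h$ that is admissible with probability at least $1-e^{-L}$.*

For the remaining lemmas, fix an admissible $h$ and let $e^{(1)},\dots,e^{(h)}$ be the fresh samples. Define

$$\delta=H^{1/2}(\lambda^+-\lambda)=\sum_ne^{(n)}-\eta\sum_jm_je_j,\qquad Z=\sum_ne^{(n)}e^{(n)T},$$
$$\Gamma(\phi)=\sum_jm_j\phi_je_je_j^T,\qquad \psi=2u+1.1\,\omega,\qquad \Delta=Z-\Gamma(\psi).$$

Note that $u_j=e_j^T\delta$. Squares of vectors are taken entrywise. The step is *safe* if $\|Z\|\le K^{-4}$ and $|b_\alpha^TH^{-1/2}\delta|\le\|H^{-1/2}b_\alpha\|$ for every column.

**Lemma 5 (Safe Step).** *The step is safe with probability at least $1-e^{-K}$. A safe step preserves (5), increases $W$ by at most $2K^{11}\sqrt D$, and satisfies*
$$\|u\|_\infty\le2K^{-10},\qquad \|\omega\|_\infty\le30K^{-4},\qquad \|\Delta\|\le K^{-3},\qquad H^+\succeq H^{1/2}(I+\Delta)H^{1/2}.$$
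*Without conditioning on safety,*
$$\|\mathbb E\delta\|\le2K^{-4},\qquad \|\mathbb Eu\|_*\le4K^{-14},\qquad \|\mathbb Eu^2+\omega^2\|_*=O(K^{-18}). \tag{10}$$

**Lemma 6 (Primal Progress).** $\ \mathbb E[\Upsilon^+\mathbf 1_{\rm safe}]\le\Upsilon+3\bar W$.

**Lemma 7 (Dual Progress).** $\ \mathbb E[\Psi^+\mathbf 1_{\rm safe}]\le\Psi+6(N+1)$.

Together, Lemmas 6 and 7 show that the sum of the potentials grows only polynomially in expectation, while a good state allows it to reach $e^L$. Both theorems follow from this.

**Proof of Theorem 1.** We first check that the initial state is good. Its original columns have slack in $[2R,4R]$ and its box columns have slack $1$, so (5) holds by construction. Since $\ell_j\le1/m_j=\ell_0$, we have $\Upsilon\le W\le\bar W$.

The first atom gives $\|H^{-1/2}(a_0,1)\|\le4RK^{-10}$. The box atoms give $\|H^{-1/2}(a,0)\|\le\sqrt2K^{-10}\|a\|$ for all $a$. Hence $\|H^{-1/2}b_\alpha\|\le4K^{-10}s_\alpha$ for every column, and $\|v_\iota\|\le1$. Outside an event of probability $e^{-L^2/3}$, all non-null scores are then at most $L+L^3+5L^4<L^5$. Thus $\Phi_f\le2L^{10}$ and $\Psi\le N+1$.

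The loop ends within $T=\lceil L/\eta\rceil=\tilde O(\sqrt d)$ iterations. As long as the steps are safe,
$$W\le2DK^{20}+2TK^{11}\sqrt D\le\bar W .$$

Consider first the algorithm with exact samples. Stop it at the first inadmissible batch size, unsafe step, or state with $\Upsilon+\Psi>e^L$. By Lemmas 4 and 5, the first two causes have total probability at most $T(e^{-L}+e^{-K})$. On those events, set the stopped value of $\Upsilon+\Psi$ to zero.

By Lemmas 6 and 7, the stopped value has expectation at most $(T+1)(3\bar W+6N+6)$. By Markov's inequality, the third cause has probability at most $e^{-L/2}$. If none of the three occurs, the final gap is at most $W/t\le\epsilon$, and there are at most $\bar W$ atoms.

Each iteration uses two batches of $\tilde O(\sqrt d)$ samples. By Lemma 3, simulating them changes the law of the whole run by at most $e^{-L/3}$ in total variation. It costs $\tilde O(N+\sqrt d)$ calls and $O(L)$ rounds per iteration. □

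**Proof of Theorem 2.** Take the $N=|\mathcal F|+|\mathcal V|\le(r+1)|\mathcal F|$ factors and variables as blocks. Write the constraints $M_{if}z_f=z_i$ and $\mathbf 1^Tz_i=1$ as $Bz=b$. There are at most $2d$ of them.

Let $\Lambda=\Theta(|\mathcal F|+1)$. Give configuration $\alpha$ the value $N\theta_\alpha$ and the vector $\Lambda(NB_\alpha-b)$, which is additive in the labels. This is a factored program with $R=\mathrm{poly}(d)\,\Theta$. With $z=Nx$, its objective is
$$P(x)=\theta^Tz-\Lambda\|Bz-b\|_1 .$$
Apply Theorem 1.

Take as messages $\Lambda$ times the consistency coordinates of $\mu$. In each block choose a maximizer for these messages, and average the corresponding $N$ terms in the definition of $F$. The normalization terms cancel, and the average is exactly the Lagrangian dual value of the messages. That value is therefore at most $F(\mu)$.

It remains to round $z$, which we do as in [16].

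1. Normalize each $z_i$ to a probability vector $z_i'$, chosen arbitrarily if $z_i=0$. This moves it by $|\mathbf 1^Tz_i-1|$ in $\ell_1$.
2. For each $f$, scale down entries of $z_f$ until $M_{if}z_f\le z_i'$ for all $i\in f$. This removes mass at most $\sum_{i\in f}\|M_{if}z_f-z_i'\|_1$.
3. The residuals $z_i'-M_{if}z_f$ are now nonnegative and have equal mass. Add a greedy coupling of them to $z_f$. It has at most $\sum_{i\in f}|\mathcal Y_i|$ entries, because each entry exhausts a label.

The result is feasible. Since the potentials are nonnegative, the loss in value is at most $\Lambda\|Bz-b\|_1$. The final value is thus at least $P(x)\ge F(\mu)-\epsilon$. □

## 6 Proof of Lemmas

Call a probe *typical* if all its Laplace variables are at most $L^2$ in absolute value and $|v_\iota^T\gamma|\le L\|v_\iota\|$ for all $\iota$. By a union bound, a probe is atypical with probability at most $e^{-L^2/3}$. A typical probe has $|\xi_\iota|\le L^3$. Given the bound on $\|v_\iota\|$ in Lemma 1, it also has $|\rho_\iota|\le9L^6$ and $U\le10L^6\le L^7$.

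The random variables that we integrate over a probe have second moments $e^{O(L)}$. By Cauchy–Schwarz, an event of probability $O(e^{-L^2/3})$ therefore contributes at most $e^{O(L)-L^2/6}$ to each expectation.

**Proof of Lemma 1.** Box slacks are at most $2$. We have
$$\lambda_0=\sum_\alpha x_\alpha\theta_\alpha+\sum_\alpha x_\alpha s_\alpha\le R+W/t,$$
so the other slacks are at most $3R+4R\bar W\le2^L$.

Jensen's inequality over $\xi_\iota$ gives
$$\sqrt6L^5\ge\mathbb E\,U\ge\mathbb E(v_\iota^T\gamma-5L^4)_+\ge\|v_\iota\|/\sqrt{2\pi}-5L^4 .$$
Hence $\|v_\iota\|\le8L^5$.

Next we bound $H$. By (5), the sum of $m_jw_j$ over atoms on original columns equals $t$. In each coordinate, one of the two box columns has slack at least $1$, so its atoms have total $m_jw_j$ at most $W$. The total for the opposite column differs from this by at most $tR$. Since $m_j\ge1$,
$$\|H\|^{1/2}\le\sum_jm_jw_j\|b_j\|\le2Rt+d(2W+tR)\le2^{L/2}.$$
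We have $\|b_\alpha\|\ge1$. The bound on $v_\iota$ at level $2^{-L}$ now gives $s_\alpha+2^{-L}\ge2^{-L/2}$, and so $s_\alpha\ge2^{-L}$.

For a returned atom, $|\rho_*-U|\le5L^4$, so $\rho_*\in[U/2,2U]$. The remaining claims follow from (7) and $L^5<U\le L^7$. □

**Proof of Lemma 2.** Let $Y_\iota=X_\iota-\max_{\iota'\ne\iota}X_{\iota'}$ be the margin of a non-null candidate $\iota=(y,\sigma)$. We distinguish two cases.

*Case 1: $\kappa_\iota<L^{-4}$.* Then $\sigma<2^L$, because $s_\alpha\le2^L$. The candidate $(y,2\sigma)$ has vector $v_\iota/(1+\kappa_\iota)$. On a typical probe, its score exceeds $X_\iota$ by at least
$$5L^3-\kappa_\iota|v_\iota^T\gamma|-2L^3\ge1 .$$
So $Y_\iota\le-1$ on every typical probe.

*Case 2: $\kappa_\iota\ge L^{-4}$.* For $x\ge0$, add $x/\kappa_\iota$ to each of the $r_f$ variables $\zeta_{\sigma,l}(y_l)$, and subtract $(r_f-1)x/\kappa_\iota$ from $\zeta_\sigma$. This raises $X_\iota$ by $x$.

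Any other candidate at level $\sigma$ shares at most $r_f-1$ labels with $y$, so its score does not rise. The remaining scores do not change. The Laplace density changes by a factor of at most $e^{2rx/\kappa_\iota}\le e^{L^5x}$. Therefore
$$\Pr(Y_\iota>x'+x)\ge e^{-L^5x}\Pr(Y_\iota>x')\qquad\text{for all }x'.$$
The same shift shows, in either case, that $Y_\iota$ takes any fixed value with probability zero. Taking $x'=0$ and $x'=-x$ gives

$$\Pr(|Y_\iota|\le x)\le3L^5x\,\Pr(\iota\text{ wins})\qquad(0\le x\le L^{-5}). \tag{11}$$

Summing (11) over $\iota$ proves (a).

For (b), work on the event that the probe is typical and $|\varepsilon_\iota|\le\beta_\iota$ for all $\iota$. Let $E=U'-U-\varepsilon_*$, which lies in $[0,1]$. It vanishes unless the winner changes to some $\iota'$. In that case,
$$0\le E=(\varepsilon_{\iota'}-\varepsilon_*)-(X_*-X_{\iota'}).$$
Of these two candidates, let $\iota$ be the one with the larger $\beta_\iota$. Then $E\le2\beta_\iota$ and $|Y_\iota|\le X_*-X_{\iota'}\le2\beta_\iota$. Consequently,
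$$E\le\sum_{\iota\text{ in Case 2}}2\beta_\iota\,\mathbf 1\{|Y_\iota|\le2\beta_\iota\}.$$
By (11), the right side has expectation at most $12L^5S$, where $S=\mathbb E\,\beta_*^2$.

Now use $U'^2-U^2=2U\varepsilon_*+2UE+(\varepsilon_*+E)^2$. Up to the contribution of the excluded event, it gives
$$\Xi\le2\,\mathbb E[U\varepsilon_*]+L^{13}S,\qquad \mathbb E(U'-U)^2\le L^6S .$$
Cauchy–Schwarz gives $\Xi^2\le\mathbb E(U'+U)^2\,\mathbb E(U'-U)^2\le L^{15}\,\mathbb E(U'-U)^2$. Adding the two bounds proves (9). Finally, $|U'-U|\le L^{-8}$ outside the excluded event, so $|\Xi|\le1$. □

**Proof of Lemma 3.** We first simulate a probe. For a level $\sigma$ and a threshold $x>0$, the inequality $\rho_{(y,\sigma)}>x$ is equivalent to
$$\theta_f(y)+b_{(f,y)}^T(g/x-\lambda)+\sigma\xi_{(y,\sigma)}/x>\sigma .$$
Apart from $\theta_f(y)$, the left side is additive in the labels. One call therefore finds such a $y$ or shows that none exists.

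At all levels in parallel, test the positive threshold $x=L^5-5L^3\log_2\sigma$. Where the test succeeds, bisect between this threshold and $L^7$ to precision $e^{-L}$. Then compare the exact scores of the configurations found. This takes $O(L^2)$ calls in $O(L)$ rounds. It finds the true winner unless the probe is atypical or the margin is at most $e^{-L}$. By Lemma 2(a), it fails with probability at most $5L^5e^{-L}$.

It remains to draw $f\sim\pi$. An *estimate* of $\Phi_f$ is the mean of $\min(U,L^7)^2$ over $K$ independent probes. Its expectation is within $e^{-L^2/7}$ of $\Phi_f$. By Hoeffding's inequality, it is within a factor $1\pm L^{-2}$ of $\Phi_f$, except with probability $e^{-L^2}$.

Compute one estimate $\hat\Phi_f$ for each block, and condition on all of them being accurate. Propose $f$ with probability proportional to $\hat\Phi_f^{L-1}$. Draw $L-1$ fresh estimates $\hat\Phi_f^{(l)}$, and accept with probability
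$$\min\Big\{1,\ \frac12\prod_{l=1}^{L-1}\frac{\hat\Phi_f^{(l)}}{\hat\Phi_f}\Big\}.$$
When the estimates are accurate, the product lies in $[0.9,1.1]$ and the cap is inactive. By independence, the acceptance probability is $\frac12(\Phi_f/\hat\Phi_f)^{L-1}$, up to an error of $e^{-L^2/8}$. An accepted proposal thus has law $\pi$ up to $O(e^{-L^2/8})$.

For each sample, run $L^2$ proposals in parallel, take the first accepted block, and probe it afresh. There are three stages of probes, and $\tilde O(N+n)$ probes in total. A union bound finishes the proof. □

**Proof of Lemma 4.** Let $\varphi=(K^4e,\ ee^T/\tau)$, so that $G=\|\mathbb E\varphi\|$. Lemma 1 gives $G\le K^{-5}$. For independent copies, it also gives $|\langle\varphi,\varphi'\rangle|\le2K^8|e^Te'|$. The covariance $\Sigma$ of $\varphi$ therefore satisfies
$$\|\Sigma\|_F^2\le\mathbb E\langle\varphi,\varphi'\rangle^2\le4K^{16}\|C\|_F^2\le G^2 .$$

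Take two independent empirical means of $\varphi$, each from $n=\lceil100/G_0\rceil$ samples. Their inner product has expectation $G^2$ and variance
$$\frac2n(\mathbb E\varphi)^T\Sigma\,(\mathbb E\varphi)+\frac{\|\Sigma\|_F^2}{n^2}\le\frac{2G^3}n+\frac{G^2}{n^2}\le0.011\,(G^2+G_0^2)^2 .$$
By Chebyshev's inequality, it is within $\frac12(G^2+G_0^2)$ of $G^2$ with probability at least $0.95$. The median $\hat S$ of $2L+1$ repetitions has this accuracy with probability at least $1-e^{-L}$.

On that event, $2(\hat S+G_0^2)$ lies between $G^2+G_0^2$ and $3(G^2+G_0^2)$. Hence $h=\lfloor(2\hat S+2G_0^2)^{-1/2}\rfloor$ is admissible. □

The remaining proofs use some facts about $\Gamma$. The matrix with rows $\sqrt{m_j}\,e_j^T$ has orthonormal columns. Hence

$$\|\Gamma(\phi)\|\le\|\phi\|_\infty,\qquad \Gamma(\phi)^2\preceq\Gamma(\phi^2),\qquad \|\Gamma(\phi)\|_F\le\|\phi\|_*,\qquad \Big\|\sum_jm_je_j\Big\|\le\sqrt W. \tag{12}$$

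We also use $\|\bar e\|\le K^{-4}G$, $\ \|C\|_F\le\tau G$ and $\eta\sqrt W\le K^{-8}$.

**Proof of Lemma 5.** We have $\|\mathbb E\delta\|\le h\|\bar e\|+\eta\sqrt W\le2K^{-4}$. In any fixed unit direction, $\delta-\mathbb E\delta$ is a sum of independent centered terms. They are bounded by $K\tau=K^{-10}$ and have total variance at most $h\|C\|\le\tau$. By Bernstein's inequality, the sum exceeds $1/2$ in absolute value with probability at most $2e^{-K^9}$. We take a union bound over all columns.

The matrix Chernoff bound [17] states the following. If $Z$ is a sum of independent positive semidefinite $D\times D$ matrices of norm at most $B$, then $\Pr(\|Z\|\ge x)\le D\,(3\|\mathbb EZ\|/x)^{x/B}$ for $x\ge3\|\mathbb EZ\|$. We apply it with $B=K^{-20}$, $\|\mathbb EZ\|\le\tau$ and $x=K^{-4}$. This proves the claim on the probability of safety.

Whenever $\omega_j\ne0$, we have $m_j\ell_j\ge\ell_0$. Therefore
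$$\omega_j\le\frac{\|\omega\|_*}{\sqrt{\ell_0}}\le30K^{-4},\qquad \sum_jm_j\omega_j\le\frac{\langle\mathbf 1,\omega\rangle_*}{\ell_0}\le30K^6\sqrt D .$$
Together with $h\le K^{11}\sqrt D$, this bounds the growth of $W$.

Suppose now that the step is safe. Then $|u_j|\le\sqrt{\ell_j}\le2K^{-10}$, and (12) gives $\|\Delta\|\le K^{-3}$. By Lemma 1,
$$|s_\alpha^+-s_\alpha|\le\|H^{-1/2}b_\alpha\|\le8L^5K^{-3}(s_\alpha+2^{-L})\le s_\alpha/2 .$$
So all slacks stay positive, and new atoms have $ws^+\le1$. Old atoms satisfy
$$w_j^+s_j^+\le(1-u_j)(w_js_j+u_j)\le1-u_j^2 .$$
The new value of $\sum mwb$ is $tc-H(\lambda^+-\lambda)+\sum_{\rm new}wb=t^+c$. Thus (5) is preserved. The bound on $H^+$ follows from
$$\frac{(1-u_j)^2}{1+\omega_j}\ge1-2u_j-1.1\,\omega_j .$$

For (10), note that $\|\mathbb Eu\|_*^2\le3\ell_0\|\mathbb E\delta\|^2$ and $\mathbb Eu_j^2\le(\mathbb Eu_j)^2+h\,e_j^TCe_j$. The variance term is controlled by
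$$\sum_jm_j\ell_j\,(h\,e_j^TCe_j)^2\le9\ell_0^2h^2\sum_jm_j\,e_j^TC^2e_j=9\ell_0^2h^2\|C\|_F^2\le9K^{-62}.$$
For $\phi=\mathbb Eu$ and $\phi=\omega$, use $\|\phi^2\|_*\le\|\phi\|_\infty\|\phi\|_*$. □

**Proof of Lemma 6.** Define $(\mathsf P\phi)_j=e_j^T\Gamma(\phi)e_j/\ell_j$. The matrix $\mathsf P$ is stochastic. It is also a contraction in $\|\cdot\|_*$, because (12) gives
$$\langle\phi',\mathsf P\phi\rangle_*=\operatorname{tr}\big(\Gamma(\phi')\Gamma(\phi)\big)\le\|\phi'\|_*\|\phi\|_* .$$

On a safe step, $I+\Delta\succeq I-\Gamma(\psi)$ and $(I-\Gamma(\psi))^{-1}\preceq I+\Gamma(\psi)+2\Gamma(\psi^2)$. The term of an old atom $j$ in $\Upsilon$ is therefore multiplied by at most
$$(1+\omega_j)^{1-2L}(1-u_j)^{2L}\big(1+(\mathsf P\psi)_j+2(\mathsf P(\psi^2))_j\big)^L\le e^{L\chi_j},$$
where
$$\chi=-2u-1.8\,\omega+\mathsf P\psi+2\mathsf P(\psi^2).$$
We have $\|\chi\|_\infty=O(K^{-4})$. Hence the atoms with $\ell_j<\ell_0$ contribute at most $2W$ to $\Upsilon^+$. The new atoms contribute at most $h$, since $\|e\|^2\le\ell_0/4$.

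Each remaining atom currently contributes $m_j\ell_jq_j/\ell_0$. Using $(\mathsf P\psi)^2\le\mathsf P(\psi^2)$, we have entrywise
$$e^{L\chi}\le1+L(-2u-1.8\,\omega+\mathsf P\psi)+O(L^2)\,(I+\mathsf P)(u^2+\omega^2).$$
Take expectations. Removing the indicator of safety from the right side changes the total by at most $e^{O(L)-K}\le1$. By (10) and the contraction property, the remaining expected increase is at most
$$\frac L{\ell_0}\|q\|_*\Big(4\|\mathbb Eu\|_*-(1.8-1.1)\cdot30K^{-14}+O(LK^{-18})\Big)\le0 .$$
The total expected increase is thus at most $2W+h+1\le3\bar W$. □

**Proof of Lemma 7.** In this proof, an error is called *negligible* if it is at most $e^{-L}$ times a fixed polynomial in $K$ and $D$. Note that $\|\delta\|\le h+1$ is bounded by such a polynomial.

*Step 1: the curvature of $\Phi_f$ is comparable to the second moment of its atoms.* Let $\bar e_f$ and $C_f$ be the first two moments of $e$ for a probe of block $f$. Put
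$$V_f=\mathbb E\,v_*v_*^T,\qquad Q_f=\mathbb E\big[U(v_*\gamma^T+\gamma v_*^T)\big].$$
For a unit vector $p$, let $J(x)=\mathbb E\,U(\gamma+xp)^2$. Gaussian integration by parts gives $J''(0)=p^TQ_fp$. Differentiating the Gaussian density gives $|J''''|\le L^{O(1)}$ on $[-1,1]$.

The function $U^2$ is convex in $\gamma$. Its second difference quotients in direction $p$ are therefore nonnegative, and they converge almost surely to $2(v_*^Tp)^2$. Fatou's lemma gives $Q_f\succeq2V_f$.

For the reverse bound, apply Lemma 2(b) with $\varepsilon_\iota=\pm xv_\iota^Tp$ and $x=e^{-L}$, and add the two inequalities. The linear terms cancel, leaving
$$J(x)+J(-x)-2J(0)\le2L^{22}x^2\,p^TV_fp+2e^{-L^2/7}.$$
Taylor's theorem now yields

$$2V_f\preceq Q_f\preceq2L^{22}V_f+e^{-L}I. \tag{13}$$

The event $U>L^7$ is atypical. Lemma 1 therefore gives

$$\tau^2V_f-e^{-L}I\preceq C_f\preceq K\tau^2V_f,\qquad \big\|\bar e_f-2\tau\,\mathbb E[U\rho_*v_*]\big\|\le e^{-L}. \tag{14}$$

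*Step 2: the change of $\Phi_f$ in a safe step.* Fix the step and let $A=(I+\Delta)^{-1/2}$. The function $U^2$ is convex in $g$, so increasing the covariance of $g$ can only increase its expectation. By Lemma 5, $\Phi_f^+$ is thus at most the potential computed from the new slacks and $g=K^3H^{-1/2}A\gamma$. Write this upper bound as $\Phi_f+\Xi_f$.

The denominator in (6) is multiplied by $1+\nu_\iota$, where $\nu_\iota=K^{-3}v_\iota^T\delta$. The change $\varepsilon_\iota$ of the score therefore satisfies
$$(1+\nu_\iota)\,\varepsilon_\iota=v_\iota^T(A-I)\gamma-\nu_\iota\rho_\iota .$$
We have $\|(A-I)v\|\le\|\Delta v\|$ and $A-I\preceq-\Delta/2+\Delta^2$. A Gaussian union bound shows that Lemma 2(b) applies with
$$\beta_\iota=2L\|\Delta v_\iota\|+2L^7|\nu_\iota|\le L^{-8}.$$

Write $\varepsilon_*=v_*^T(A-I)\gamma-\nu_*\rho_*-\nu_*\varepsilon_*$. Up to negligible errors, the three parts contribute to $2\,\mathbb E[U\varepsilon_*]$ as follows:

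- The first contributes $\operatorname{tr}(Q_f(A-I))\le-\frac12\operatorname{tr}(Q_f\Delta)+\operatorname{tr}(Q_f\Delta^2)$.
- The second contributes $-K^8\bar e_f^T\delta$, by (14).
- The third contributes at most $\mathbb E\,\beta_*^2$.

Moreover,
$$\mathbb E\,\beta_*^2\le8L^{14}\big(\operatorname{tr}(V_f\Delta^2)+K^{-6}\delta^TV_f\delta\big).$$
Substituting these bounds, (13) and (14) into (9), we obtain $|\Xi_f|\le1$ and, up to a negligible error,

$$\Xi_f+\Xi_f^2\le-\tfrac12\operatorname{tr}(Q_f\Delta)-K^8\bar e_f^T\delta+K^{23}\operatorname{tr}(C_f\Delta^2)+K^{17}\delta^TC_f\delta . \tag{15}$$

Since $\Phi_f\ge L^{10}$,
$$(\Phi_f+\Xi_f)^L\le\Phi_f^L+L\Phi_f^{L-1}(\Xi_f+\Xi_f^2).$$
So $\Psi^+-\Psi$ is at most a positive multiple, fixed by the current state, of the $\pi$-average of (15). With $Q=\sum_f\pi_fQ_f$, that average is, up to a negligible error,

$$\mathcal D=-\tfrac12\operatorname{tr}(Q\Delta)-K^8\bar e^T\delta+K^{23}\operatorname{tr}(C\Delta^2)+K^{17}\delta^TC\delta . \tag{16}$$

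Averaging (13) and (14) gives $Q\succeq2C/(K\tau^2)$. It also gives $\|Q\|_F\le K^{12}G$, up to a negligible error.

*Step 3: the drift.* We distinguish two cases.

*Case 1: $\Psi<6(N+1)$.* From $\Phi_f^+\le\Phi_f+1$ we get $\Psi^+\le2\Psi$, and the lemma follows.

*Case 2: $\Psi\ge6(N+1)$.* The weights $(\Phi_f/(2L^{10}))^{L-1}$ sum to at least $\Psi/3\ge2(N+1)$. Hence the blocks with $\Phi_f\ge2L^{10}$ carry at least half of $\pi$.

Such a block has $\mathbb E[U^2\mathbf 1\{U>L^5\}]\ge L^{10}$. On a typical probe with $U>L^5$, we have $U\le L\|v_*\|+L^3+5L^4$, and so $U\le2L\|v_*\|$. It follows that $\operatorname{tr}V_f\ge4$. By (14), $\operatorname{tr}C\ge\tau^2$. Therefore
$$G\ge\frac{\|C\|_F}{\tau}\ge\frac{\operatorname{tr}C}{\tau\sqrt D}\ge G_0,$$
and admissibility gives $1/3\le hG\le1$. This comparison of trace and Frobenius norm is the source of the factor $\sqrt d$.

We now bound the expectation of (16), using $\mathbb E\Delta=hC-\Gamma(\mathbb E\psi)$ and $\mathbb E\delta=h\bar e-\eta\sum_jm_je_j$. In the linear terms, the new atoms contribute

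$$-\tfrac h2\operatorname{tr}(QC)-K^8h\|\bar e\|^2\le-\frac{hG^2}K\le-\frac G{3K}. \tag{17}$$

By (10) and (12), the other linear terms are at most
$$\tfrac12\|Q\|_F\|\mathbb E\psi\|_*+K^8\|\bar e\|\,\eta\sqrt W=O(K^{-2}G).$$

For the last term of (16),
$$K^{17}\,\mathbb E\,\delta^TC\delta\le K^{17}\big(\|C\|\,\|\mathbb E\delta\|^2+h\|C\|_F^2\big)\le K^{17}(4\tau K^{-8}+\tau^2)\,G=O(K^{-2}G).$$

Finally, $\Delta^2\preceq2\Gamma(\psi^2)+2Z^2$ and $\mathbb EZ^2\preceq h^2C^2+hK^2\tau^2C$. Therefore
$$K^{23}\,\mathbb E\operatorname{tr}(C\Delta^2)\le2K^{23}\big(\|C\|_F\|\mathbb E\psi^2\|_*+h^2\|C\|_F^3+hK^2\tau^2\|C\|_F^2\big)=O(K^{-6}G).$$

The gain (17) dominates these terms, so $\mathbb E\,\mathcal D\le-G/(4K)\le-G_0/(4K)$. This absorbs all negligible errors. It also absorbs the effect of restricting to safe steps, since $|\mathcal D|\le e^L$ and a step is unsafe with probability at most $e^{-K}$. Hence $\mathbb E[(\Psi^+-\Psi)\mathbf 1_{\rm safe}]\le0$. □

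## 7 Active Set Size and Oracle Calls

The linear dependence on $d$ in Theorem 2 cannot be improved, even for pairwise factors on a cycle.

**Theorem 3.** *Let $n\ge3$, $k\ge2$ and $\epsilon<1/(3k)$. Consider (1) on an $n$-cycle with $k$ labels, so that $d=2nk$. There is a family of instances with $0/1$ potentials with the following properties.*

1. *Every feasible $\epsilon$-optimal solution has at least $d/2$ nonzero factor entries.*
2. *Any algorithm that finds such a solution with probability at least $1/2$ on every instance needs $\Omega(d)$ oracle calls in the worst case.*

**Proof.** Let the unary potentials be zero. Let each edge potential be the indicator of a permutation of the labels. The first $n-1$ permutations are arbitrary. The last is chosen so that the composition around the cycle is a fixed $k$-cycle. Uniform marginals attain the optimal value $n$.

An $\epsilon$-optimal solution puts total mass at most $\epsilon$ outside the permutations. Going around the cycle shows that each $z_i$ is within total variation $\epsilon$ of its image under a $k$-cycle. Hence $\max_az_i(a)-\min_az_i(a)\le\epsilon$, and $z_i(a)\ge1/k-\epsilon$ for every label.

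Each of the $nk$ entries on the permutations is then at least $1/k-2\epsilon>\epsilon$, while every other entry is at most $\epsilon$. This proves the first claim. It also shows that the solution determines the instance.

There are $(k!)^{n-1}$ instances, and a call has at most $2k^2$ possible answers. Fix the algorithm's coins so that it succeeds on at least half of the instances. If it makes at most $m$ calls, then $(2k^2)^m\ge(k!)^{n-1}/2$. Thus $m=\Omega(nk)$. □

| Method | Rounds | Calls to individual factors |
|---|---|---|
| Reading every table | $1$ | $\sum_f\lvert\mathcal Y_f\rvert$ |
| Cutting planes [3, 4] | $\tilde O(d)$ | $\tilde O(\lvert\mathcal F\rvert d)$ |
| Dong et al. [5] | $\tilde O(d)$ | $\tilde O(d)$ |
| Theorem 2 | $\tilde O(\sqrt d)$ | $\tilde O(d+\lvert\mathcal F\rvert\sqrt d)$ |
| Lower bound (Theorem 3) | — | $\Omega(d)$ |

Table 1: Oracle cost of solving (1) to high accuracy, for factors of polylogarithmic arity. When $|\mathcal F|\le\sqrt d$, Theorem 2 meets the lower bound on calls up to the hidden factor. We do not prove that its number of rounds is optimal.

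## References

[1] X. Huang, I. E.-H. Yen, R. Zhang, Q. Huang, P. Ravikumar, I. S. Dhillon. Greedy direction method of multiplier for MAP inference of large output domain. AISTATS, 2017.

[2] G. Gidel, F. Pedregosa, S. Lacoste-Julien. Frank-Wolfe splitting via augmented Lagrangian method. AISTATS, 2018.

[3] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. Mathematical Programming, 1996.

[4] Y. T. Lee, A. Sidford, S. C.-W. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. FOCS, 2015.

[5] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS, 2022.

[6] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. FOCS, 2022.

[7] J. C. Duchi, P. L. Bartlett, M. J. Wainwright. Randomized smoothing for stochastic optimization. SIAM Journal on Optimization, 2012.

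[8] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.

[9] Y. T. Lee, A. Sidford. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033, 2019.

[10] S. C. Liu, Z. Song, H. Zhang, L. Zhang, T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. arXiv:2009.06106.

[11] J. van den Brand, Z. Song, A. Weng. Computing flows in subquadratic space. arXiv:2605.09547, 2026.

[12] I. I. Dikin. Iterative solution of problems of linear and quadratic programming. Soviet Mathematics Doklady, 1967.

[13] M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. STOC, 2019.

[14] G. Papandreou, A. L. Yuille. Perturb-and-MAP random fields. ICCV, 2011.

[15] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. Journal of Computer and System Sciences, 2005.

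[16] J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
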